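# DISCREPANCY METHOD OF ALMOST LINEAR ACCURACY FOR MULTISTAGE MINIMIZATION PROBLEMS WITH SUBANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage minimization problems on a finite-dimensional cube whose criteria and constraints are continuous subanalytic functions, known with uniform error $\delta$. We prove that one regularizing operator recovers the optimal values and, in the Hausdorff metric, the whole solution sets of all such feasible problems with error $O(\delta^{1-\varepsilon})$ for every $\varepsilon>0$. Convexity, smoothness and Lagrange multipliers are not needed. The same holds for every bounded set defined from the data by a first-order formula. The constants depend on the exact problem, and the construction of the operator is not effective. For no fixed $\kappa$ can the error $O(\delta\ln^\kappa(1/\delta))$ be attained on the whole class.

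**Key words and phrases:** multistage minimization problem, regularization, discrepancy method, rate of convergence, subanalytic function.

Let $I=[-1,1]$, and let continuous functions $f_1,\dots,f_p$, $g_1,\dots,g_s$ be given on the cube $X_0=I^n$. Put

$$X_{0*}=\{x\in X_0: g_j(x)\le 0,\ j=1,\dots,m;\ \ g_j(x)=0,\ j=m+1,\dots,s\}.\tag{1}$$

The multistage, or lexicographic, minimization problem consists in finding, one after another,

$$f_{k*}=\min_{X_{k-1*}}f_k(x),\qquad X_{k*}=\{x\in X_{k-1*}: f_k(x)=f_{k*}\},\qquad k=1,\dots,p.\tag{2}$$

We collect the data in one mapping $F=(f_1,\dots,f_p,g_1,\dots,g_s)$ and write $f_{k*}(F)$, $X_{k*}(F)$. By $|\cdot|$ we denote the maximum norm of a vector, by $\|\cdot\|$ the uniform norm of a mapping, and by $\rho$ the Hausdorff distance. All that is available is a number $\delta\in(0,1]$ and an otherwise arbitrary mapping $F_\delta$ such that

$$\|F_\delta-F\|\le\delta.\tag{3}$$

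Problem (1), (2) is unstable and has to be regularized [2–4]. Jaćimović and Vasiljev [1] constructed a discrepancy method for it in a general metric space. They assume strong consistence, that is, an exact penalty inequality at every stage, and use its constants to choose the parameters. Their error is $O(\delta)$ in the values and, for a convex problem with a strongly convex criterion, $O(\delta^{1/2})$ in the argument. Estimates are also known for convex piecewise polynomial problems [5] and for linear programming [6]. For the related lexicographic maximin problem, convergence is proved in [7] under a stability condition on the feasible set.

Strong consistence is restrictive, because after the first stage Slater's condition always fails. Without it, small discrepancies say little about the distance to the solution. For example, let $n=p\ge2$, $s=0$,

$$f_1=x_1^2,\qquad f_k=x_k^2+x_{k-1},\quad k=2,\dots,p.\tag{4}$$

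Here $f_{k*}=0$ and $X_{p*}=\{0\}$. The point with coordinates $x_k=-\delta^{2^{-k}}$ satisfies all the inequalities $f_k\le f_{k*}+\delta$, but its distance from the solution is $\delta^{2^{-p}}$. One may therefore expect the attainable order of accuracy to fall with the number of stages and with the degeneracy of the problem. We shall show that for subanalytic data this does not happen.

Let $\mathcal F$ be the space of continuous mappings $X_0\to\mathbb R^{p+s}$ with subanalytic graph [12], with the uniform metric. The components may be any functions analytic near the cube, any continuous piecewise polynomial or semialgebraic functions, or functions obtained from these by composition, finite maxima and minima, or maximization over a parameter ranging in a cube. No formula for $F$ and no information about its singularities is supposed to be known.

By an *optimality principle* $S$ we mean a first-order formula with free variables $z\in\mathbb R^d$. It is built from polynomial equations and inequalities with rational coefficients and from relations "$x\in X_0$ and $y=F(x)$", by logical connectives and quantifiers over real variables. The set that it defines is denoted by $S(F)$. A formula without free variables is a *sentence*. The sets $X_{k*}$ and $\{f_{k*}\}$ are of this form. So are normal solutions, Pareto sets, sets of Nash equilibria, and the solution sets of bilevel problems and of maximin problems with coupled constraints.

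We apply the discrepancy method in the space of data. Let $\Omega_1,\Omega_2,\dots:\mathcal F\to\mathbb N$ be functions, which play the role of stabilizers. Put

$$W_0(\delta)=\{G\in\mathcal F:\|G-F_\delta\|\le\delta\},\qquad W_i(\delta)=\Big\{G\in W_{i-1}(\delta):\Omega_i(G)=\min_{W_{i-1}(\delta)}\Omega_i\Big\}\tag{5}$$

for $1\le i\le1/\delta$. These sets are nonempty, since $F\in W_0(\delta)$ and the values of $\Omega_i$ are natural numbers. We take any element $G_\delta$ of the last set and solve the problem with the corrected data $G_\delta$.

Choosing among the data compatible with (3) is an idea of Tikhonov [8]. Kahan [9] observed that singular algebraic problems are well conditioned under perturbations that preserve their structure, and Zeng [10] developed this into a regularization theory. In those works the data are finitely many coefficients. Here they range over an infinite-dimensional class of nonsmooth functions, and the structure to be preserved is described by sentences.

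**THEOREM 1.** *For given $n,p,s$ there are lower semicontinuous functions $\Omega_i:\mathcal F\to\mathbb N$ such that the following holds for every $F\in\mathcal F$.*

1) *Every sentence that is true for $F$ is true for $G_\delta$ for all sufficiently small $\delta$.*

2) *If $S$ is an optimality principle and $S(F)$ is nonempty and bounded, then for every $\varepsilon>0$ and all sufficiently small $\delta$*

$$\rho\big(S(G_\delta),S(F)\big)\le\delta^{1-\varepsilon}.\tag{6}$$

*In particular, if $X_{0*}(F)\ne\varnothing$, then for every $\varepsilon>0$ and all sufficiently small $\delta$ the corrected problem is solvable and*

$$|f_{k*}(G_\delta)-f_{k*}(F)|\le\delta^{1-\varepsilon},\qquad \rho\big(X_{k*}(G_\delta),X_{k*}(F)\big)\le\delta^{1-\varepsilon},\qquad k=1,\dots,p.\tag{7}$$

*How small $\delta$ must be depends on $F$, the formula and $\varepsilon$, but not on the choice of $F_\delta$ in* (3) *or of $G_\delta$ in* (5).

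Note that the same corrected data serve all optimality principles, and that the exponent depends neither on the number of stages nor on the Łojasiewicz exponents of the problem.

We use three known facts. Let $\mathbb R_{\rm an}$ be the real field with all globally subanalytic functions.

(A) $\mathbb R_{\rm an}$ is o-minimal [12]. Hence so is $(\mathbb R,F)$ for $F\in\mathcal F$, and so is every structure satisfying the same sentences as one of these. In an o-minimal expansion of a real closed field the following holds [11, 13]. Cell decomposition requires no new parameters, and $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$. The definable closure $\langle Y\rangle$ of any set $Y$ is an elementary substructure and has an independent generating set. The type of an element over an elementary substructure is determined by its cut.

(B) *Preparation theorem* [14, 15]. For a globally subanalytic function $w(y,t)$ on $\mathbb R^d\times\mathbb R$ there is a finite partition into globally subanalytic cells with the following property. Each cell is either the graph of a function of $y$, or on it $t\ne\theta(y)$ and

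$$w=a_0(y)|t-\theta(y)|^{r_0}U(\xi),\qquad \xi_i=a_i(y)|t-\theta(y)|^{r_i},\quad i=1,\dots,l.\tag{8}$$

Here $\theta,a_i$ are globally subanalytic, the $r_i$ are rational, $\xi$ is bounded, and $U$ is analytic and nowhere zero near the closure of the range of $\xi$.

(C) By (B), there is an integer $q\ge1$, independent of $y$, such that for small $t>0$ the function $w(y,t)$ is the sum of a Puiseux series $\sum c_r(y)t^r$ with $r\in q^{-1}\mathbb Z$, $r\ge-q$. The coefficients are successive limits, so they are definable from $w$. Applied to the modulus of continuity, this shows that every $F\in\mathcal F$ is Hölder continuous.

**PROOF.** For $A\subseteq I^d$ put $D_A(z)=\min\{1,\operatorname{dist}(z,A)\}$, $z\in I^d$, with $D_\varnothing=1$. For nonempty sets, $\|D_A-D_B\|=\min\{1,\rho(A,B)\}$. We write $S\subseteq I^d$ if $S(G)\subseteq I^d$ for all $G\in\mathcal F$.

*Step 1. Quantifiers are replaced by minima and limits.* A *rule* is a formula that defines, for every $G\in\mathcal F$, a Lipschitz function $u_G$ on a cube $I^d$. Let $\chi(t)=t/(1+|t|)$, acting coordinatewise, and let $\Gamma(G)$ be the image under $\chi$ of the graph of $G$. Denote by $\mathcal U$ the smallest class of rules that contains $D_\Gamma$ and the polynomials with rational coefficients and is closed under the following operations:

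(i) sum, product, maximum, and substitution of polynomial mappings between cubes with rational coefficients;

(ii) $u(y)=\min_{t\in I}w(y,t)$;

(iii) $u(y)=\lim_{t\to+0}w(y,t)/t$, provided that for each $G$ the functions $w_G(\cdot,t)/t$, $0<t\le1$, have a common bound and a common Lipschitz constant.

The limit in (iii) exists by (C), and it is uniform in $y$. We claim that

$$D_S\in\mathcal U\quad\text{for every principle } S\subseteq I^d.\tag{9}$$

Write $u^+=\max\{u,0\}$ and $\min\varnothing=+\infty$. For $h,u_1\in\mathcal U$ the penalty formula

$$\min\Big\{1,\min_{u_1(y)\le0}h(z,y)\Big\}=\lim_{t\to+0}\frac1t\min\Big\{t,\ \min_y\big(t\,h(z,y)+u_1^+(y)\big)\Big\}$$

shows that its left side belongs to $\mathcal U$. Next, if $A=\{u_1\le0,\ u_2>0\}$ with $u_1,u_2\in\mathcal U$, then

$$D_A(z)=\lim_{t\to+0}\frac1t\min\Big\{t,\ \min_{u_1(y)\le0}\big(t|z-y|+(t-u_2(y))^+\big)\Big\}.$$

Indeed, after division by $t$ a point with $u_2(y)\le0$ contributes at least $1$, while the contribution of a point with $u_2(y)>0$ decreases to $|z-y|$. The proviso of (iii) holds in both formulas, so $D_A\in\mathcal U$.

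Let $\mathcal B$ consist of the finite unions of such sets $A$, considered as depending on $G$. This class is closed under Boolean operations and under the substitutions in (i). For $A\in\mathcal B$ we have $D_A\in\mathcal U$. Therefore $\overline A=\{D_A\le0\}$ belongs to $\mathcal B$, and by (ii) so do its projections.

Let us show that $\mathcal B$ is closed under all projections. It suffices to consider the projection $Y\subseteq I^d$ of a set $\{(z,t):u_1\le0,\ u_2>0\}$. The rule

$$w(z,\tau)=\min_{t\in I}\max\{u_1(z,t),\ \tau-u_2(z,t)\}$$

is nondecreasing in $\tau$, and $Y=\bigcup_{j\ge1}\{w(\cdot,1/j)\le0\}$. For a closed $A\in\mathcal B$ put

$$A'=\overline{Y\cap A},\qquad B=\Big\{z:(z,0)\in\overline{\{(z',\tau):z'\in A',\ \tau>0,\ w(z',\tau)>0\}}\Big\}.$$

The set $A'$ is the projection of the closure of a member of $\mathcal B$. Hence $A',B\in\mathcal B$. Also $B$ is closed and $A'\setminus Y\subseteq B\subseteq A'$, so that

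$$Y\cap A=(A'\setminus B)\cup(Y\cap B).$$

The set $Y\cap A$ is dense in $A'$ and is a finite union of locally closed cells. So every nonempty relatively open subset of $A'$ contains another one lying in $Y$. By Baire's theorem, it contains one lying in some $\{w(\cdot,1/j)\le0\}$, and this last subset does not meet $B$. Thus $B$ is nowhere dense in $A'$. By (A), either $B=\varnothing$ or $\dim B<\dim A$. Starting with $A=I^d$ and replacing $A$ by $B$ a total of $d+1$ times, we reach the empty set for every $G$. Hence $Y\in\mathcal B$.

By induction on formulas, $\chi(S)\in\mathcal B$ for every principle $S$. If $S\subseteq I^d$, one more projection gives $S\in\mathcal B$. This proves (9).

*Step 2. For each $u\in\mathcal U$, the space $\mathcal F$ is a countable union of closed sets on each of which $G\mapsto u_G$ is continuous in the uniform norm.* This is clear for the initial rules and is preserved by (i) and (ii). In case (iii), let $G\mapsto w_G$ be continuous on a closed set $\mathcal E$. For $j\in\mathbb N$ the conditions

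$$\|w_G(\cdot,t)/t-w_G(\cdot,t')/t'\|\le j\,t^{1/j},\qquad 0<t'\le t\le1,$$

define a closed subset of $\mathcal E$. On this subset the limit is uniform in $G$ and hence continuous. These subsets cover $\mathcal E$, by (C) applied to the function $t\mapsto\|w_G(\cdot,t)/t-u_G\|$.

*Step 3. Reduction to a stability property.* In Steps 4–7 we prove the following assertion.

(∗) *Let $F\in\mathcal F$, let $S\subseteq I^d$ be a principle and let $\varepsilon\in(0,1)$ be rational. There are a sentence $\Phi$, true for $F$, and $C\in\mathbb N$ such that*

$$D_{S(G)}(a)\le C\|F-G\|^{1-\varepsilon}$$

*for all $a\in S(F)$ and all $G\in\mathcal F$ satisfying $\Phi$.*

We first deduce the theorem. Fix $S$ and $\varepsilon$. Let $\mathcal E(\Phi,C)$ be the set of those $F$ for which the pair $\Phi,C$ has the properties stated in (∗). These sets are countably many and cover $\mathcal F$. For $G,H$ in one of them, (∗) applies in both directions and gives

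$$\|D_{S(G)}-D_{S(H)}\|\le C\|G-H\|^{1-\varepsilon}.\tag{10}$$

Intersect these sets with the closed sets given by (9) and Step 2 for $u=D_S$, and take closures. Inequality (10) persists by continuity. Thus $\mathcal F$ is a countable union of closed sets, on each of which (10) holds with some $C$.

Enumerate all pairs $(S,\varepsilon)$, and let $\mathcal E_{i1},\mathcal E_{i2},\dots$ be this closed cover for the $i$-th pair. Define

$$\Omega_i(G)=\min\{j:G\in\mathcal E_{ij}\}.$$

These functions are lower semicontinuous. Fix $F$ and $i$. For small $\delta$ we have $\Omega_{i'}(G)\ge\Omega_{i'}(F)$ whenever $i'\le i$ and $\|G-F\|\le2\delta$. By induction $F\in W_{i'}(\delta)$ for all $i'\le i$. Hence $\Omega_i(G_\delta)=\Omega_i(F)$, and (10) gives

$$\|D_{S(G_\delta)}-D_{S(F)}\|\le C(2\delta)^{1-\varepsilon},\tag{11}$$

where $C$ does not depend on $\delta$.

For a sentence $\Phi$, apply (11) to the principle "$z=0$ and $\Phi$". This gives assertion 1). If $S(F)$ is nonempty and lies in $[-N,N]^d$, $N\in\mathbb N$, then by 1) the same is true of $S(G_\delta)$ for small $\delta$. Applying (11) to $I^d\cap N^{-1}S$, with a smaller $\varepsilon$, we obtain (6). Estimates (7) are special cases of (6).

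*Step 4. Passage to a non-Archimedean field.* Suppose that (∗) fails for some $F$, $S$ and $\varepsilon$. Enumerate the sentences true for $F$. For each $j$ there are $G_j\in\mathcal F$ satisfying the first $j$ of them and $a^j\in S(F)$ such that

$$1\ge D_{S(G_j)}(a^j)>j\,\delta_j^{1-\varepsilon},\qquad \delta_j=\|F-G_j\|.$$

Necessarily $\delta_j>0$ and $\delta_j\to0$. Take a nonprincipal ultraproduct of the structures $(\mathbb R_{\rm an},G_j,\delta_j,a^j)$ and then a $\mathfrak c^+$-saturated elementary extension of it [16], where $\mathfrak c$ is the cardinality of $\mathbb R$.

We obtain an elementary extension $R_{\rm an}$ of $\mathbb R_{\rm an}$, with underlying field $R$, together with a mapping $G$, an infinitesimal $\delta>0$ and a point $a$. The structures $M=(R,F)$ and $\tilde M=(R,G)$ satisfy the same sentences as $(\mathbb R,F)$. Moreover, $|F-G|\le\delta$ on the cube, and

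$$a\in S(M),\qquad |a-\tilde a|>\delta^{1-\varepsilon}\quad\text{for all }\tilde a\in S(\tilde M).\tag{12}$$

We shall contradict (12).

Property (C) transfers to $R_{\rm an}$, $M$ and $\tilde M$ in the following form. Let $K$ be an elementary substructure and $\varphi$ a function of one variable definable over $K$. Then there are $q$, coefficients $c_r\in K$ and, for each $L\in\mathbb N$, a positive $\gamma_L\in K$ such that

$$\Big|\varphi(\tau)-\sum_{r\le L}c_r\tau^r\Big|\le\tau^L,\qquad \tau\in R,\quad 0<\tau<\gamma_L.\tag{13}$$

If all $c_r$ vanish, then $\varphi(\tau)=0$ for small $\tau>0$, since otherwise $1/\varphi$ would have no such expansion.

For $x\in R$ put

$$\nu(x)=\sup\{r\in\mathbb Q:|x|\le\delta^r\}\in[-\infty,+\infty].$$

The set $V=\{\nu\ge0\}$ is a convex subring containing $\mathbb R$, with maximal ideal $\{\nu>0\}$. On $V$ we have $\nu(xy)=\nu(x)+\nu(y)$. Let $\pi$ be the mapping of $V$ onto its ordered residue field. We write

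$$x\equiv y\quad\text{if}\quad \nu(x-y)\ge1.$$

An elementary substructure of one of our three structures is called *moderate* if it is contained in $V$. It is a field, so its nonzero elements have $\nu=0$, and $\pi$ is injective on it. The substructure $\langle\varnothing\rangle$ is moderate, since each of its elements is bounded by an integer. The next two facts belong to the theory of van den Dries and Lewenberg [17]; we include the short arguments.

First, *if $K$ is moderate, $t\in V$ and $\pi t\notin\pi K$, then $\langle K,t\rangle$ is moderate.* Indeed, by piecewise continuity and (13), any function definable over $K$ satisfies

$$|\varphi(x)|\le c\Big(1+|x|+\sum_i|x-b_i|^{-1}\Big)^N$$

outside finitely many points $b_i\in K$, with $c\in K$ and $N\in\mathbb N$. Since $\nu(t-b_i)=0$, we get $\varphi(t)\in V$. By Zorn's lemma it follows that a moderate substructure of any elementary substructure $E$ extends to a moderate $K_0\subseteq E$ with

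$$\pi K_0=\pi(E\cap V).\tag{14}$$

Second, $F$ and $G$ are bounded and Hölder continuous with rational constants, and $|F-G|\le\delta$. So they induce the same mapping $\bar F$ on the cube of the residue field. *On every moderate substructure of $M$ or of $\tilde M$, the mapping $\pi$ is an elementary embedding into $(\pi V,\bar F)$.* Indeed, by (14) with $E=R$, the substructure has a moderate elementary extension on which $\pi$ is an isomorphism onto $(\pi V,\bar F)$.

Call finite tuples $y,\tilde y$ *matched* if $y\equiv\tilde y$, the closure $K=\langle y\rangle$ in $M$ is moderate, and the closure $\langle\tilde y\rangle$ in $\tilde M$ is moderate. By the second fact, there is a unique elementary embedding $\sigma:K\to\tilde M$ with $\sigma y=\tilde y$, and

$$\nu(\sigma x-x)>0,\qquad x\in K.\tag{15}$$

By (15) and the first fact, applied in both structures,

$$t\in V,\ \ \pi t\notin\pi K\quad\Longrightarrow\quad (y,t)\text{ and }(\tilde y,t)\text{ are matched}.\tag{16}$$

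Relation (15) is a Hölder estimate with an unspecified exponent. In the next two steps we raise the exponent to $1$.

*Step 5. Comparison of Puiseux coefficients.* Call a rule $w$ *stable* if $w_F(y)\equiv w_G(\tilde y)$ for all matched $y,\tilde y$ in its cube. Let $w(y,t)$ be a stable rule. Fix matched $y,\tilde y$ in the cube, with $K$ and $\sigma$ as above, and put

$$\varphi(t)=w_F(y,t),\qquad \tilde\varphi(t)=w_G(\tilde y,t).$$

Let $b\in K$, $-1<b<1$, and $h=\sigma b-b$. Denote by $c_r^\pm$, $r\ge0$, the coefficients of the expansions (13) of $\varphi(b\pm\tau)$. Then $\tilde c_r^\pm=\sigma c_r^\pm$ are the coefficients of $\tilde\varphi(\sigma b\pm\tau)$. By (15) we can fix an integer $J\ge1$ with $J\nu(h)\ge2$. We claim that

$$c_r^\pm\equiv\sum_{j=0}^J\binom{r+j}{j}\tilde c_{r+j}^\pm(\mp h)^j,\qquad r\in q^{-1}\mathbb Z,\quad r\ge0.\tag{17}$$

We treat the upper sign; the other case is symmetric. Fix $r$ and a rational $\alpha\in(0,1)$. Suppose that $\tau>\delta^{1/i}$ for all $i\in\mathbb N$ and that $\tau$ is smaller than every positive element of $K$. Then $\pi(b+\tau)\notin\pi K$. By (16) and the stability of $w$,

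$$|\varphi(b+\tau)-\tilde\varphi(b+\tau)|\le\delta^{1-\alpha}.\tag{18}$$

By saturation, finitely many of these conditions on $\tau$ already imply (18). Hence there is $\eta_0>0$ such that (18) holds for all $\tau>0$ with $0<\nu(\tau)<\eta_0$.

Take a rational $\eta$ with $0<\eta<\min\{\eta_0,\nu(h)/2\}$ and an integer $L\ge\max\{1/\eta,\ r+J\}$. If $\tau>0$ and $\nu(\tau)=\eta$, then also $\tau-h>0$ and $\nu(\tau-h)=\eta$. Since $\nu(\gamma_L)=\nu(\sigma\gamma_L)=0$, formula (13) and its image under $\sigma$ give

$$\varphi(b+\tau)\equiv\sum_{r'\le L}c^+_{r'}\tau^{r'},$$

$$\tilde\varphi(b+\tau)\equiv\sum_{r'\le L}\tilde c^+_{r'}(\tau-h)^{r'}\equiv\sum_{r'\le L}\sum_{j=0}^J\binom{r'}{j}\tilde c^+_{r'}(-h)^j\tau^{r'-j}.$$

In the last congruence we used the binomial formula and $(J+1)\nu(h/\tau)\ge1$.

The difference of the two right sides is a finite sum $\sum A_{r'}\tau^{r'}$ whose coefficients do not depend on $\tau$. By (18), this sum has $\nu\ge1-\alpha$. Since $L\ge r+J$, the coefficient $A_r$ is exactly the difference of the two sides of (17).

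Now substitute $\tau=2^{qi}\delta^\eta$, $i=0,1,2,\dots$, as in Richardson extrapolation. For the numbers $A_{r'}\delta^{\eta r'}$ we obtain a Vandermonde system with the distinct rational nodes $2^{qr'}$. Inverting it, we find

$$\nu(A_r)\ge1-\alpha-\eta r.$$

But $A_r$ does not depend on $\alpha$, $\eta$ or $L$. Letting $\eta\to0$ and then $\alpha\to0$, we obtain (17).

*Step 6. For matched tuples, $\sigma x\equiv x$ for all $x\in K$.* We first show by induction that all rules in $\mathcal U$ are stable. This is clear for polynomials and for the operations (i). It holds for $D_\Gamma$ because

$$|D_{\Gamma(F)}(y)-D_{\Gamma(G)}(\tilde y)|\le\delta+|y-\tilde y|.$$

For the operation (iii), take $b=0$ in Step 5. Then $h=0$, the two limits are $c_1^+$ and $\tilde c_1^+$, and they are congruent by (17).

For the operation (ii), let $b\in K$ be a minimum point of $\varphi$ on $I$. Then $\sigma b$ is a minimum point of $\tilde\varphi$. If $h\equiv0$, the tuples $(y,b)$ and $(\tilde y,\sigma b)$ are matched, so the minima are congruent. This covers $b=\pm1$, where $h=0$. For $-1<b<1$ we have $c_0^\pm=\varphi(b)$ and $\tilde c_0^\pm=\tilde\varphi(\sigma b)$, and there are three cases.

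a) The function $\varphi$ is constant on an interval adjoining $b$. On that side all coefficients with $r>0$ vanish, and (17) with $r=0$ gives $\varphi(b)\equiv\tilde\varphi(\sigma b)$.

In the remaining cases let $r_\pm$ be the least positive exponents with $c^\pm_{r_\pm}\ne0$. Since $\varphi$ is Lipschitz, $r_\pm\ge1$. Since $b$ is a minimum point, $c^\pm_{r_\pm}>0$.

b) One of these exponents, say $r_+$, exceeds $1$. For $r=r_+-1$ we have $c_r^+=\tilde c_r^+=0$, so (17) becomes

$$h\big(r_+\tilde c^+_{r_+}+he\big)\equiv0\quad\text{for some }e\in V.$$

The factor in parentheses has $\nu=0$. Hence $h\equiv0$.

c) $r_+=r_-=1$. Subtracting the two relations (17) with $r=0$, we get

$$h\big(\tilde c_1^++\tilde c_1^-+he\big)\equiv0\quad\text{for some }e\in V.$$

Here $\tilde c_1^++\tilde c_1^-$ is a positive element of a moderate substructure, so again $h\equiv0$.

Thus every rule in $\mathcal U$ is stable. The argument also shows that $\sigma b\equiv b$ whenever $b$ is the only minimum point of $\varphi$, because case a) is then impossible.

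Now let $x\in K$ be arbitrary. Replacing $y,\tilde y$ by $\chi(y),\chi(\tilde y)$, we may assume that they lie in a cube. The element $b=\chi(x)$ is the value at $y$ of a function definable without parameters. By cell decomposition, we may take this function to be continuous, with values in $I$, on a cell that contains $y$, lies in the cube and is definable without parameters. Let $Z$ be its graph. By (9), $D_Z\in\mathcal U$, and by continuity $D_Z(y,\cdot)$ vanishes only at $b$. Hence $\sigma b\equiv b$. Since

$$|\sigma x-x|\le(1+|x|)(1+|\sigma x|)\,|\sigma b-b|$$

and $x,\sigma x\in V$, we obtain $\sigma x\equiv x$.

*Step 7. Passage to an arbitrary point.* The point $a=(a^{(1)},\dots,a^{(d)})$ need not generate a moderate substructure, so we now work with relative errors. Write $x\approx x'$ if $x'=x(1+e)$ with $e\equiv0$. This relation is compatible with products and with rational powers of positive elements. On $V$ it implies $x\equiv x'$, and for $\nu(x)=0$ the two relations coincide. Mappings that preserve differences up to a small relative error are used in a related way in [18].

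Let $E$ be the definable closure of $a$ in $R_{\rm an}$. Choose a moderate substructure $K_0\subseteq E$ of $R_{\rm an}$ satisfying (14). Let $K_i$ be the definable closure of $K_{i-1}\cup\{a^{(i)}\}$ in $R_{\rm an}$, so that $K_d=E$. All these fields have cardinality $\mathfrak c$, and they are also elementary substructures of $M$. We construct, by induction on $i$, elementary embeddings $\sigma$ of $(K_i,F)$ into $\tilde M$ such that

$$\sigma x\approx x,\qquad x\in K_i.\tag{19}$$

They are not required to respect the other subanalytic functions.

For $i=0$ choose an independent generating set of $K_0$ with respect to definable closure in $M$. Since $\pi$ is injective on $K_0$, repeated use of (16) shows that every finite tuple of distinct generators is matched with itself. The corresponding embeddings fit together into an elementary embedding of $(K_0,F)$. By Step 6 it satisfies (19).

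Suppose that $\sigma$ is defined on $K=K_{i-1}$, and let $t=a^{(i)}\notin K$. We look for $\tilde t\in R$ such that

$$|(\tilde t-\sigma b)-(t-b)|\le\delta^{1-\alpha}|t-b|\quad\text{for all }b\in K,\ \alpha\in\mathbb Q\cap(0,1).\tag{20}$$

Given finitely many $b$, let $b_0$ be the one nearest to $t$, and put $\tilde t=t+\sigma b_0-b_0$. The left side of (20) then equals $|\sigma(b_0-b)-(b_0-b)|$, and $|b_0-b|\le2|t-b|$. So these finitely many conditions follow from (19) for $K$. By saturation, one $\tilde t$ satisfies all of (20).

In particular, $\tilde t-\sigma b$ has the sign of $t-b$ for every $b\in K$. By (A), the extension of $\sigma$ by $t\mapsto\tilde t$ is elementary. By saturation it extends further to an elementary embedding of $(K_i,F)$ into $\tilde M$. We show that any such extension satisfies (19).

An element $x\in K_i$ has the form $w(y,t)$, where $w$ is globally subanalytic and $y$ is a tuple from $K$. Since $t\notin K$, the cell of (B) containing $(y,t)$ is not a graph. Therefore, by (8),

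$$x=a_0|t-\theta|^{r_0}U(\xi),\qquad \xi_j=a_j|t-\theta|^{r_j},\qquad \theta,a_0,\dots,a_l\in K.$$

As an embedding of ordered fields, $\sigma$ commutes with rational powers. By (19) for $K$ and by (20),

$$\sigma\big(a_j|t-\theta|^{r_j}\big)\approx a_j|t-\theta|^{r_j},\qquad j=0,\dots,l.\tag{21}$$

The vector $\xi$ is bounded by a real constant, so $\sigma\xi\equiv\xi$. By (14) there is $z\in K_0^l$ with $\nu(|\xi-z|)>0$. Let $P$ be the Taylor polynomial of $U$ at $z$ of degree $L-1$. The derivatives of $U$, restricted to a suitable compact neighbourhood of the range of $\xi$, are globally subanalytic. Hence the coefficients of $P$ belong to $K_0$, and

$$U(\xi)=P(\xi-z)+e,\qquad |e|\le C|\xi-z|^L,$$

with an integer $C$. By (19) for $K_0$ and by $\sigma\xi\equiv\xi$, we have $\sigma(P(\xi-z))\equiv P(\xi-z)$. Also

$$|\sigma e|\le C|\sigma\xi-\sigma z|^L,\qquad \nu(|\sigma\xi-\sigma z|)\ge\min\{1,\nu(|\xi-z|)\}>0.$$

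For large $L$ it follows that $e\equiv0$ and $\sigma e\equiv0$. Thus $\sigma(U(\xi))\equiv U(\xi)$. Since $|U(\xi)|$ lies between two positive real constants, this means $\sigma(U(\xi))\approx U(\xi)$. Together with (21) for $j=0$, this proves (19) and completes the induction.

Finally, $\sigma a\in S(\tilde M)$ because $\sigma$ is elementary, and $\sigma a\equiv a$ by (19) because $|a|\le1$. This contradicts (12). Assertion (∗), and with it Theorem 1, is proved.

**REMARK 1.** By (7), the mapping $(F_\delta,\delta)\mapsto X_{p*}(G_\delta)$ is a regularizing operator in the sense of [4] on the class of all feasible problems with data in $\mathcal F$. The stabilizers were obtained by a compactness argument, so the theorem determines the accuracy that the data permit but does not give a numerical algorithm. The threshold for $\delta$ cannot be uniform in $F$ for any method. Indeed, the criteria $f_1(x)=\pm\delta x$ on $I$ have the common approximation $0$, and their minimum points are at distance $2$.

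**REMARK 2.** Suppose that the problem is posed on $\mathbb R^n$ with the error bound $\delta(1+\Omega(x))$ of [1]. Suppose also that we know a cube which meets $X_{p*}$ and on which $\Omega$ is bounded and the data are continuous and subanalytic. Restriction to this cube preserves the values $f_{k*}$, so Theorem 1 recovers them together with the parts of the sets $X_{k*}$ in the cube. One can also take for $F$ the distance function of a nonempty compact subanalytic subset of the cube, known within $\delta$ in the Hausdorff metric. Then its boundary, its Pareto set and its lexicographic minimum are all recovered with error $O(\delta^{1-\varepsilon})$.

The next theorem shows that $\varepsilon$ cannot be omitted in (7), and that $\delta^{-\varepsilon}$ cannot be replaced by a fixed power of the logarithm. This is so for any method, even with one stage and one variable.

**THEOREM 2.** *Let $n=p=1$, $s=0$, $\kappa\ge0$, and let $\mathcal R_\delta$ be arbitrary mappings that assign a point to each approximation $f_\delta$. There is a convex analytic function $f$ on $I$, with a unique minimum point $x_*$, such that*

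$$\limsup_{\delta\to+0}\ \sup_{\|f_\delta-f\|\le\delta}\frac{|\mathcal R_\delta(f_\delta)-x_*|}{\delta\ln^\kappa(1/\delta)}=+\infty.\tag{22}$$

**PROOF.** Choose an integer $l$ with $2l-1>\kappa$. Consider the Banach space of bounded holomorphic functions in the disc $|z|<2$ that are real on the real axis. Let $O$ be an open ball about the function $z$, so small that every $h\in O$ has a zero $x(h)\in I$ and satisfies $1/2\le h'\le2$ and $|hh''|\le1/4$ on $I$. Then $f=h^{2l}$ has the unique minimum point $x(h)$, and

$$f''=2l\,h^{2l-2}\big((2l-1)h'^2+hh''\big)\ge0.$$

Suppose that (22) fails for all these functions. For $j\ge3$ let $O_j$ consist of those $h\in O$ for which the ratio in (22) is at most $j$ for all $\delta<1/j$ and all admissible $f_\delta$. The sets $O_j$ cover $O$. By Baire's theorem, one of them is dense in an open ball $O'\subseteq O$. For $h,\hat h\in O_j$ we have

$$\|h^{2l}-\hat h^{2l}\|<\delta<1/j\quad\Longrightarrow\quad |x(h)-x(\hat h)|\le2j\,\delta\ln^\kappa(1/\delta),\tag{23}$$

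since $h^{2l}$ is then an admissible approximation for both problems. By continuity, (23) holds for all $h,\hat h\in O'$.

Fix $h\in O'$, let $x_0=x(h)$, and for large $N$ put

$$\hat h=h+\tau\psi,\qquad \psi(z)=\Big(\frac{\sin N(z-x_0)}{N(z-x_0)}\Big)^{2l},\qquad \tau=e^{-5lN}.$$

In the disc $|\tau\psi|\le e^{-lN}$, so $\hat h\in O'$. Since $\hat h(x_0)=\tau$, we have $|x(\hat h)-x_0|\ge\tau/2$. On $I$ we have $|h(x)|\le2|x-x_0|$ and $0\le\psi(x)\le\min\{1,(N|x-x_0|)^{-1}\}^{2l-1}$. Therefore

$$|\hat h^{2l}-h^{2l}|\le2l\,\tau\psi\,(|h|+\tau)^{2l-1}\le2l\,\tau\,(2/N+\tau)^{2l-1}.$$

So (23) applies with $\delta=2l\,\tau(3/N)^{2l-1}$, for which $\ln(1/\delta)\le6lN$. It gives

$$1/2\le4jl\,(3/N)^{2l-1}(6lN)^\kappa.$$

This is false for large $N$, since $2l-1>\kappa$. The theorem is proved.
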